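# Local minimizers of the quasi-optimality function in Tikhonov method: a sharp threshold for the decay of singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raus and Hämarik proved that on a geometric grid $\alpha_0>\dots>\alpha_M$ with ratio $q$, some local minimizer of the quasi-optimality function is a pseudooptimal Tikhonov parameter, up to a factor of order $\ln(\alpha_0/\alpha_M)$. For $q\ge 1/2$ and $\alpha_0=\|A\|^2$ we find, up to absolute constants, the best possible factor for the class of operators whose distinct singular values satisfy $\sigma_{i+1}\le\theta\sigma_i$. It stays bounded as $\alpha_M\to0$ if and only if $\theta<q$. In that case its supremum over $M$ has the order $(1+\omega)^{-2}e^{\pi\omega/2}\big(1+(\nu-\omega)^{-1/4}\big)$, where $\omega=\pi/|\ln\theta|$ and $\nu=\pi/|\ln q|$. Nothing is assumed about the noise or the solution. For $\theta$ close to 1 we also show that the factor is unbounded once the shallow minimizers are discarded.

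## 1 Introduction

Let $A$ be a linear operator of norm 1 between real Hilbert spaces, and let $u_*$ be the minimum norm solution of $Au=f_*$, $f_*\in\mathcal R(A)$. Only an approximation $f$ of $f_*$ is available, and its accuracy is unknown. The Tikhonov approximations are
$$u_\alpha=(\alpha I+A^*A)^{-1}A^*f,\qquad u_\alpha^+=(\alpha I+A^*A)^{-1}A^*f_* .$$
Their error satisfies $\|u_\alpha-u_*\|\le e_1(\alpha)\le e_2(\alpha)$, where
$$e_1(\alpha)=\|u^+_\alpha-u_*\|+\|u_\alpha-u^+_\alpha\|,\qquad e_2(\alpha)=\|u^+_\alpha-u_*\|+\frac{\|f-f_*\|}{2\sqrt\alpha}.$$

The parameter is taken from the grid $\Omega=\{\alpha_j=q^j:0\le j\le M\}$. Throughout, $1/2\le q<1$, $M\ge1$ and $L=\ln(\alpha_0/\alpha_M)$. Let $L_{\min}$ be the set of local minimizers on $\Omega$ of the quasi-optimality function $\psi_Q(\alpha)=\alpha\|du_\alpha/d\alpha\|$. Raus and Hämarik [10] proved that
$$\min_{\alpha\in L_{\min}}\|u_\alpha-u_*\|\le C\min_{\alpha\in\Omega}e_1(\alpha)\tag{1}$$
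holds with $C$ of order $1+L$. They call a parameter pseudooptimal if its error is within a constant factor of $\min e_1$. In their experiments, made with $q=0.95$, the ratio of the two minima in (1) never exceeded 1.39. This raises the question of when (1) holds with a constant independent of $M$, and how small that constant can be.

We answer it in terms of the decay of the singular values. For $0<\theta<1$, let $\mathcal A_\theta$ be the class of operators of norm 1 for which the nonzero spectrum of $|A|=(A^*A)^{1/2}$ is a finite or infinite sequence with $\sigma_{i+1}\le\theta\sigma_i$. Multiplicities are arbitrary. Let $C(\theta,q,M)$ be the least constant for which (1) holds for all $A\in\mathcal A_\theta$, $f_*$ and $f$. Put
$$\omega=\frac{\pi}{|\ln\theta|},\qquad \nu=\frac{\pi}{|\ln q|},\qquad d=\nu-\omega,\qquad R(x)=\frac{e^{\pi x}}{(1+x)^4},$$
$$D=R(\omega)\big(1+d^{-1/2}\big)\ \text{ if }\theta<q,\qquad D=\infty\ \text{ if }\theta\ge q .$$
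The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ always refer to absolute constants. Our main result is
$$C(\theta,q,M)\asymp\sqrt{\min\{1+L,\;D\}}.\tag{2}$$

Thus $C(\theta,q,M)$ is bounded in $M$ exactly when the singular values decrease faster than the grid. For fixed $q$, its supremum over $M$ grows like $(q-\theta)^{-1/4}$ as $\theta\uparrow q$. On fine grids, $q\ge\sqrt\theta$, the supremum has the order
$$(1-\theta)^2\exp\frac{\pi^2}{2|\ln\theta|}\qquad(\theta\to1),$$
which further refinement of the grid does not improve.

The reason is that gaps in the spectrum force $\psi_Q$ to oscillate. The oscillations may be exponentially small, but they create local minimizers on every long interval where $\psi_Q$ is nearly constant. At $\theta=q$ the grid can miss them completely.

Section 2 recalls earlier work and introduces a logarithmic scale. The upper estimate in (2) is proved in Section 3 and the lower estimate in Section 4. Section 5 treats the restricted set of minimizers proposed in [10].

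## 2 Estimates for the quasi-optimality function

### 2.1 Known results

For an ill-posed problem, no rule that ignores the noise level converges for all data [1]. This does not contradict (1), which concerns the best member of a set of candidates.

The global minimizer of $\psi_Q$ has error estimates under conditions on the noise [6, 8], and there is an average-case theory for spectral cut-off [2]. In a Gaussian model, the usual noise condition holds almost surely for mildly ill-posed problems with sufficiently irregular noise. It fails for geometrically decreasing singular values [7]. For local minimizers, (2) shows that fast geometric decrease is the favourable case.

The closest results are [10, Theorem 1] and [11, Theorem 3]. Both have a factor of order $1+L$, and we know of no published improvement or lower estimate. From [10] we take the idea of descending from the best parameter to a local minimizer, and the inequality (Lemma 1 there)
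$$\psi_Q(\alpha)\le e_1(\alpha).\tag{3}$$

Lemmas 3 and 5 below use test functions with sign conditions on the function and on its Fourier transform. This method goes back to Ingham [5] and is also the basis of the bounds of Cohn and Elkies [4]. The threshold $\theta=q$ means two grid points per eigenvalue of $A^*A$. The same count, two samples per source, is familiar in the deconvolution of point sources [3].

Ties are treated as follows. A block of consecutive points of $\Omega$ on which $\psi_Q$ is constant contributes its smallest point to $L_{\min}$ if $\psi_Q$ is larger at all neighbours of the block in $\Omega$. This is the definition in [10], except that we also admit a block of several points starting at $\alpha_0$. Hence $L_{\min}$ is never empty.

### 2.2 The logarithmic scale

Let $E_\lambda$ be the spectral family of $A^*A$. Let $\mu$ be the image of the measure $\lambda^{-2}d\|E_\lambda A^*f\|^2$ under $s=\ln\lambda$. Then
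$$\Psi(t):=\psi_Q(e^t)^2=(K*\mu)(t),\qquad K(t)=\big(2\cosh(t/2)\big)^{-4}.$$

Put $\eta=|\ln q|=\pi/\nu$ and $h=2|\ln\theta|=2\pi/\omega$. Note that $\eta\le\ln2$ and $\nu>4.5$. The grid becomes $\eta\mathbb Z\cap[-L,0]$. For $A\in\mathcal A_\theta$ the measure $\mu$ is *$h$-separated*, meaning that it consists of atoms at mutual distances at least $h$.

The kernel satisfies $K\le1/16$, $\;e^{-2|t|}/16\le K(t)\le e^{-2|t|}$ and $K'(t)=-2\tanh(t/2)K(t)$. Hence, for $t\in J=[a,b]$,
$$0\le\Psi(t)-(K*\mu|_J)(t)\le16\big(\Psi(a)e^{-2(t-a)}+\Psi(b)e^{-2(b-t)}\big).\tag{4}$$

We write $\hat g(\xi)=\int g(t)e^{-it\xi}dt$. The beta integral gives
$$\hat K(\xi)=\frac{\pi\xi(1+\xi^2)}{6\sinh\pi\xi}.$$
It follows that
$$(1+x)\hat K(x)\asymp\frac1{R(x)},\quad \hat K(y)\lesssim e^{x-y}\hat K(x)\quad(0\le x\le y),\qquad(\ln\hat K)'\le-2\ \text{ on }[3,\infty).\tag{5}$$
Also $|\hat K^{(j)}(\xi+x)|\lesssim\hat K(\xi)$ for $0\le j\le3$ and $|x|\le2$.

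Convolution with $K$ does not increase the number of sign changes of a bounded piecewise continuous function $g$. Indeed,
$$(K*g)(\ln\alpha)=\frac{\alpha^2}6\int_0^\infty\tau^3e^{-\alpha\tau}\int_0^\infty e^{-\tau\lambda}\lambda\,g(\ln\lambda)\,d\lambda\,d\tau,$$
and by Laguerre's rule a Laplace transform has no more sign changes than the original function [9, Part V, Problem 80].

**Lemma 1.** *For $0<\alpha<\beta$ we have $\|u_\alpha-u_\beta\|^2\le6\int_{\ln\alpha}^{\ln\beta}\Psi(t)\,dt$.*

*Proof.* For fixed $s$ put $y(t)=e^t/(e^t+e^s)$ and $\Delta(s)=y(\ln\beta)-y(\ln\alpha)$. Then $\|u_\alpha-u_\beta\|^2=\int\Delta^2d\mu$ and $K(t-s)\,dt=y(1-y)\,dy$. The integral of $y(1-y)$ over a subinterval of $[0,1]$ of length $\Delta$ is at least $\Delta^2/2-\Delta^3/3\ge\Delta^2/6$. ∎

## 3 Upper estimate for the local minimum points

The main step is to show that $\Psi$ cannot be both monotone and nearly constant on a long part of the grid.

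In Lemmas 2–6 we assume $\theta<q$ and fix a closed interval $I$ with endpoints in $\eta\mathbb Z$ and length $|I|\ge30$. We assume that:

- $\Psi$ is monotone on $I\cap\eta\mathbb Z$, with values in $[1,2]$;
- the restriction $\mu_I=\mu|_I$ is $h$-separated.

Since $|\Psi'|\le2\Psi$, we have $1/2\le\Psi\le4$ on $I$. For closed intervals $J\subset I$ this gives
$$\mu(J)\lesssim1+|J|,\qquad \mu(J)\ge4\ \text{ if }|J|=7.\tag{6}$$
The second inequality follows from (4) at the midpoint of $J$, because $128e^{-7}<1/4$.

Write $\mu_I=\sum_{i=1}^nm_i\delta_{s_i}$ with $s_1<\dots<s_n$. By (6), the gaps $g_i=s_{i+1}-s_i$ lie in $[h,7]$, and $s_n-s_1\ge|I|-14$. For $\gamma\ge\omega$ define the total excess of the gaps,
$$\Theta(\gamma)=\sum_{i=1}^{n-1}(\gamma g_i-2\pi)\ \ge\ (\gamma-\omega)(s_n-s_1).\tag{7}$$

The function $\Psi_I=K*\mu_I$ is monotone on each side of $I$. On $I$ it differs from $\Psi$ by two bounded monotone functions, namely the contributions of the masses to the left and to the right of $I$. Therefore
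$$\sum_{j\in\mathbb Z}|\Psi_I(j\eta)-\Psi_I(j\eta-\eta)|\lesssim1.\tag{8}$$

By Poisson summation,
$$S(\xi):=\eta\sum_j\Psi_I(j\eta)e^{-ij\eta\xi}=\sum_{k\in\mathbb Z}\hat K(\xi+2k\nu)\,\hat\mu_I(\xi+2k\nu).\tag{9}$$
Put $Y=S/\hat K$ and $\kappa_k(\xi)=\hat K(\xi+2k\nu)/\hat K(\xi)$, so that $Y(\xi)=\sum_k\kappa_k(\xi)\hat\mu_I(\xi+2k\nu)$. For $0\le\xi\le\nu$, (5) gives
$$\kappa_k(\xi)\lesssim e^{-2(\nu-\xi)-|k|}\quad(k\ne0),\qquad\kappa_k(\xi)\lesssim e^{-2\nu-|k|}\quad(k\ne0,-1).\tag{10}$$

Fix a smooth function $\zeta$ supported in $[-2,2]$ and equal to 1 on $[-1,1]$. We say that a multiplier has *size* $a$ if it is supported in an interval of length 4, and it and its first three derivatives are $O(a)$. Its inverse Fourier transform is then $O(a(1+|t|)^{-3})$.

**Lemma 2.**

1. *If $|g|\le2$ and $B$ is an interval of length 1, then $\int_B|\widehat{g\mu_I}|^2d\xi\lesssim\int|g|\,d\mu_I$.*
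2. *Let $1\le\gamma\le\nu$ and $w_\gamma(\xi)=(1+\gamma-\xi)\min\{1,\xi^2\}$. Then $\int_0^\gamma w_\gamma|Y|^2d\xi\lesssim R(\gamma)$.*

*Proof.* In both parts we use Plancherel's theorem and $\|U\|_2^2\le\|U\|_1\|U\|_\infty$.

For part 1, multiply $\widehat{g\mu_I}$ by a translate of $\zeta$ that equals 1 on $B$. The inverse transform has $L^1$ norm $\lesssim\int|g|\,d\mu_I$. By (6), its supremum norm is $\lesssim1$.

For part 2, let $0\le y\le\nu$ and define $U_y$ by $\hat U_y(\xi)=\zeta(\xi-y)\,\xi S(\xi)$. We have
$$\xi S(\xi)=\frac{\eta\xi}{1-e^{-i\eta\xi}}\sum_j\big(\Psi_I(j\eta)-\Psi_I(j\eta-\eta)\big)e^{-ij\eta\xi}.\tag{11}$$
On the support of $\zeta(\xi-y)$ we have $|\eta\xi|\le\pi+2\ln2<2\pi$. So the fraction in (11), multiplied by $\zeta(\xi-y)$, has size 1, and (8) yields $\|U_y\|_1\lesssim1$. From (9), (6) and (10),
$$\|U_y\|_\infty\lesssim(1+y)\sum_k\hat K(y+2k\nu)\lesssim(1+y)\hat K(y).$$
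Consequently
$$\int_y^{y+1}\min\{1,\xi^2\}|Y|^2d\xi\lesssim\frac{\|U_y\|_2^2}{(1+y)^2\hat K(y)^2}\lesssim R(y).$$
Multiply by $1+\gamma-y$ and sum over the integers $y\in[0,\gamma]$. The sum is $O(R(\gamma))$, since $R(y)\le(1+\gamma-y)^4e^{-\pi(\gamma-y)}R(\gamma)$. ∎

**Lemma 3.** *Let $\gamma\ge\max\{1,\omega\}$. Let $\Phi\ge0$ be even and continuous, with $\Phi,\hat\Phi\in L^1$ and $\Phi(0)=\gamma^2/2$. There is a function $P$ with $0\le\hat P\le1$ and $1-\hat P(\xi)\lesssim\xi^2$ such that*
$$Q:=\int_0^\infty(\hat\Phi-\pi\gamma\hat P)\,|\hat\mu_I|^2d\xi\ge0\qquad\text{and}\qquad\Theta(\gamma)\lesssim\gamma+Q .$$

*Proof.* Put $l=2\pi/\gamma\le\min\{h,2\pi\}$, and choose a multiple $a$ of $l$ in $[21,28]$. Let $P(s)=a^{-1}(1-|s|/a)_+$. Its transform has the stated properties, and $\sum_jP(jl)=1/l$. Hence
$$\pi\gamma\sum_{i,j}m_im_jP((i-j)l)\le\frac{\gamma^2}2\sum_im_i^2\le\sum_{i,j}m_im_j\Phi(s_i-s_j).$$
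By Fourier inversion,
$$\frac Q\pi=\sum_{i,j}m_im_j(\Phi-\pi\gamma P)(s_i-s_j)\ge\pi\gamma\sum_{i,j}m_im_j\big[P((i-j)l)-P(s_i-s_j)\big].$$
Every bracket is nonnegative. If $0<s_j-s_i\le a$, it equals $a^{-2}\sum_{i\le k<j}(g_k-l)$.

Consider a gap $g_k$ with $[s_k-7,s_{k+1}+7]\subset I$. The pairs with $s_i\in[s_k-7,s_k]$ and $s_j\in[s_{k+1},s_{k+1}+7]$ satisfy $s_j-s_i\le21$. By (6), their weights $m_im_j$ add up to at least 16. So $Q\gtrsim\sum\gamma(g_k-l)$, the sum being over these gaps. The remaining gaps have total length at most 28. ∎

Near the threshold we also need to locate the atoms relative to the grid. Define
$$Z=\int|\cos\nu s|\,d\mu_I(s),\qquad\phi_i=\nu s_i-2\pi i .$$
The quantity $Z$ is small when the atoms are close to midpoints of grid steps. Since $2\pi\le\omega g_i$, the phases $\phi_i$ increase:
$$\phi_{i+1}-\phi_i\ge d\,g_i,\qquad\phi_n-\phi_1=\Theta(\nu).\tag{12}$$

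**Lemma 4.** $Z\lesssim R(\nu)+\Theta(\nu)$.

*Proof.* Define $U$ by $\hat U(x)=\zeta(x)S(\nu+x)$. By (11) and (8), $\|U\|_1\lesssim1/\nu$. By (9),
$$U=\sum_{k\text{ odd}}N_k*(e^{-ik\nu s}\mu_I),\qquad\hat N_k(x)=\zeta(x)\hat K(k\nu+x).$$
Here $\int N_k=\hat K(k\nu)$ and $|N_k(t)|\lesssim\hat K(k\nu)(1+|t|)^{-3}$.

By (12) there is a step function $\varepsilon:\mathbb R\to\{-1,1\}$, with at most $1+\Theta(\nu)/\pi$ jumps, such that $\varepsilon(s_i)\cos\nu s_i=|\cos\nu s_i|$ for all $i$. A jump at $x$ contributes $O(\hat K(k\nu)(1+|s-x|)^{-2})$ to the difference
$$\int\varepsilon(t)N_k(t-s)\,dt-\varepsilon(s)\hat K(k\nu).$$
Using (6), we obtain
$$\int\varepsilon U\,dt=2\int\varepsilon(s)\sum_{k=1,3,\dots}\hat K(k\nu)\cos k\nu s\;d\mu_I(s)+O\big(\hat K(\nu)(1+\Theta(\nu))\big).$$

For odd $k\ge1$ we have $|\cos kx|\le k|\cos x|$, and (5) gives $\hat K(k\nu)\le e^{-9(k-1)}\hat K(\nu)$. So the main term on the right is at least $\hat K(\nu)Z$. Divide by $\hat K(\nu)\asymp1/(\nu R(\nu))$. ∎

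**Lemma 5.** $\Theta(\nu)\lesssim R(\nu)$.

*Proof.* We consider separately the cases a) $\nu\ge\nu_0$ and b) $\nu<\nu_0$, where $\nu_0\ge24$ is a sufficiently large absolute constant.

**Case a).** The samples do not distinguish the frequencies $\nu-x$ and $-\nu-x$. We therefore construct a test function whose transform is negative just beyond $\nu$. Put
$$\chi(x)=(1-2|x|/\nu)_+^3,\qquad\Gamma(x)=\pi|x|(1-\chi(x)),$$
$$G(s)=6\int_0^1(1-y)(1-2y)\cos sy\,dy=\frac{6\,\big(s(3+\cos s)-4\sin s\big)}{s^3}.$$
Then $G(0)=1$ and $G\ge0$. Nonnegativity is clear for $s\ge2$. On $[0,2]$ the function $s(3+\cos s)-4\sin s$ starts from 0 and has the derivative $(3\tan(s/2)-s)\sin s\ge0$.

The function $\Gamma$ is $C^2$. Its second derivative equals $(12\pi/\nu)(1-y)(1-2y)$ for $y=2|x|/\nu\le1$ and vanishes elsewhere. So $\Gamma''$ is the Fourier transform of $G(\nu s/2)$, and integrating twice gives
$$\Gamma(x)=\int(1-\cos xs)\,s^{-2}G(\nu s/2)\,ds .$$

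We apply Lemma 3 with $\gamma=\nu$ and $\Phi(s)=(1-\cos\nu s)s^{-2}G(\nu s/2)$. Its transform is $\hat\Phi(\xi)=\frac12\Gamma(\xi+\nu)+\frac12\Gamma(\xi-\nu)-\Gamma(\xi)$. Thus $\hat\Phi\le\hat\Phi(0)=\pi\nu$, and
$$\hat\Phi(\nu-x)=\tfrac\pi2x\,(2-\chi(x))\quad(0\le x\le\nu/2),\qquad\hat\Phi(\nu+x)=-\tfrac\pi2x\,\chi(x)\quad(x\ge0).\tag{13}$$

Put $z_k(\xi)=\hat\mu_I(\xi+2k\nu)-(-1)^k\hat\mu_I(\xi)$. Since $|e^{-2ik\nu s}-(-1)^k|\le2|k||\cos\nu s|$, part 1 of Lemma 2 gives
$$\int_B|z_k|^2d\xi\lesssim|k|Z\quad\text{for every interval $B$ of length 1}.\tag{14}$$

*The range $0\le\xi\le3\nu/4$.* Here $\hat\Phi-\pi\nu\hat P\lesssim w_\nu$, and
$$Y=\Big(\sum_k(-1)^k\kappa_k\Big)\hat\mu_I+\sum_{k\ne0}\kappa_kz_k .$$
By (10), $\kappa_k\lesssim e^{-\nu/2-|k|}$ for $k\ne0$. In particular, the coefficient of $\hat\mu_I$ is at least $1/2$ when $\nu_0$ is large. By Lemma 2 and (14), this range contributes at most $O(R(\nu)+\nu^2e^{-\nu}Z)$ to $Q$.

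*The range $\xi>3\nu/4$.* We drop the nonpositive term $-\pi\nu\hat P$. We also drop the part $\xi>5\nu/4$, where $\hat\Phi\le0$. For $0<x\le\nu/4$ put $u=\hat\mu_I(\nu-x)$ and $v=\hat\mu_I(-\nu-x)$, so that $|v|=|\hat\mu_I(\nu+x)|$. At $\xi=\nu-x$ we have
$$\tilde Y:=Y-\sum_{k\ne0,-1}\kappa_kz_k=(1+\tau)u+\kappa_{-1}v,$$
where pairing the indices $k$ and $-1-k$ gives
$$\tau=\sum_{k\ge1}(-1)^k\,\frac{\hat K((2k+1)\nu-x)-\hat K((2k+1)\nu+x)}{\hat K(\nu-x)}=O(xe^{-2\nu}).$$

For large $\nu_0$ we have $|\tau|\le\frac12\min\{x,1\}$, and so $1+\tau\ge\max\{\frac12,e^{-x}\}$. By (5), $\kappa_{-1}\le e^{-4x}$. Hence $|u|\le e^{-x}|v|+2|\tilde Y|$, and by convexity
$$|u|^2\le e^{-x}|v|^2+\frac{4|\tilde Y|^2}{1-e^{-x}}.$$
Moreover $\chi(x)^2\ge e^{-24x/\nu}\ge e^{-x}$, so $(2-\chi)e^{-x}\le(2-\chi)\chi^2\le\chi$. Now (13) yields
$$\hat\Phi(\nu-x)|u|^2+\hat\Phi(\nu+x)|v|^2\le\frac{4\pi x}{1-e^{-x}}|\tilde Y|^2\lesssim w_\nu(\nu-x)\,|\tilde Y|^2.$$
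By Lemma 2, (10) and (14), this range also contributes at most $O(R(\nu)+\nu^2e^{-\nu}Z)$.

Lemmas 3 and 4 now give
$$\Theta(\nu)\lesssim R(\nu)+\nu^2e^{-\nu}Z\lesssim R(\nu)+\nu^2e^{-\nu}\Theta(\nu).$$
For large $\nu_0$ the last term is absorbed by the left side.

**Case b).** Now $\epsilon:=6\hat K(\nu)\gtrsim1$. By monotonicity we can split $I\cap\eta\mathbb Z$ into $O(1)$ blocks of consecutive points, on each of which $|\Psi-c|\le\epsilon/3$ for some $c\in[1,2]$. Let $J$ be the convex hull of a block, and let $n_J$ be the number of atoms in $J$.

At $t=j\eta$, the convolution of $K$ with $\mu|_J-6c(1+\cos\nu s)\,ds$ equals
$$(K*\mu|_J)(j\eta)-c-(-1)^jc\,\epsilon .$$
By (4), this has the sign $(-1)^{j+1}$ at all points of the block except $O(1)$ points near its ends.

Replace each atom by a narrow rectangular density of the same mass. These signs persist if the rectangles are narrow enough, and the resulting signed density has at most $2n_J$ sign changes. By Section 2.2, the block has at most $2n_J+O(1)$ points. Summing over the blocks gives $|I|/\eta\le2n+O(1)$. Therefore
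$$\Theta(\nu)\le\pi(|I|/\eta-2n+2)\lesssim1\lesssim R(\nu).\qquad∎$$

**Lemma 6.** $|I|\lesssim D$.

*Proof.* First let $d\ge1$. Apply Lemma 3 with $\gamma=\omega+1\le\nu$ and $\Phi(s)=(1-\cos\gamma s)/s^2$, for which $\hat\Phi(\xi)=\pi(\gamma-|\xi|)_+$. The function $\hat\Phi-\pi\gamma\hat P$ is at most $O(w_\gamma)$ on $[0,\gamma]$ and is nonpositive beyond $\gamma$. Also
$$|\hat\mu_I(\xi)|\le|Y(\xi)|+\sum_{k\ne0}\kappa_k(\xi)|\hat\mu_I(\xi+2k\nu)|.$$
From (7), (10) and both parts of Lemma 2 we get
$$|I|-14\le\Theta(\gamma)\lesssim R(\omega)+e^{-4d}|I| .$$
This proves the lemma for $d\ge d_0$, where $d_0$ is an absolute constant.

Now let $d<d_0$, so that $R(\nu)\asymp R(\omega)$. By Lemmas 4 and 5, $Z+\Theta(\nu)\lesssim R(\omega)$. Put $\varrho=\min\{1,\sqrt d\}$.

The atoms with $|\cos\phi_i|>\varrho$ have total mass at most $Z/\varrho$. For each other atom, $\phi_i$ is within $\pi\varrho/2$ of a point of $\pi/2+\pi\mathbb Z$. By (12), these atoms lie in at most $\Theta(\nu)/\pi+2$ intervals of length $\pi\varrho/d$. Using (6) twice, we obtain
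$$|I|\lesssim\mu(I)\lesssim\frac Z\varrho+(1+\Theta(\nu))\Big(1+\frac\varrho d\Big)\lesssim R(\omega)(1+d^{-1/2}).\qquad∎$$

Since $D\gtrsim1$, the conclusion of Lemma 6 also holds when $|I|<30$.

**Theorem 1.** *Let $1/2\le q<1$.*

1. *For every $A\in\mathcal A_\theta$, estimate (1) holds with $C\lesssim\sqrt{\min\{1+L,D\}}$.*
2. *Let the nonzero spectrum of $|A|$ be a decreasing sequence with $\limsup\sigma_{i+1}/\sigma_i<q$. Then (1) holds with a constant $C_{A,q}$ independent of $M$, $f_*$ and $f$. If in addition $u_*=|A|^pv$, $\|v\|\le\rho$, $0<p\le2$, $\|f-f_*\|\le\delta$ and $\alpha_M\le(\delta/\rho)^{2/(p+1)}\le1$, then*
$$\min_{\alpha\in L_{\min}}\|u_\alpha-u_*\|\lesssim C_{A,q}\,\rho^{\frac1{p+1}}\delta^{\frac p{p+1}} .$$

*Proof.* If $A^*f=0$, all $u_\alpha$ coincide and (1) is trivial. Otherwise $\Psi>0$.

Let $\beta$ minimize $e_1$ on $\Omega$. Moving from $\beta$ along the grid in one suitable direction, with $\psi_Q$ nonincreasing, we reach some $\alpha\in L_{\min}$. Put $\Psi_\beta=\psi_Q(\beta)^2$. For $k\ge0$, let $I_k$ be the convex hull, in the logarithmic scale, of the visited points with
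$$2^{-k-1}\Psi_\beta<\Psi\le2^{-k}\Psi_\beta .$$

If $\theta<q$, Lemma 6 applied to a multiple of $\mu$ gives $|I_k|\lesssim D$. In all cases $|I_k|\le L$. Within distance $\eta/2$ of a grid point, $\Psi$ is at most twice its value at that point. So Lemma 1 gives
$$\|u_\alpha-u_\beta\|^2\le12\,\Psi_\beta\sum_{k\ge0}2^{-k}(|I_k|+\eta)\lesssim\min\{1+L,D\}\,\psi_Q(\beta)^2 .$$
Part 1 follows from (3) and $\|u_\beta-u_*\|\le e_1(\beta)$.

In part 2 there are $\theta<q$ and $s_0\le0$, depending only on $A$ and $q$, such that $\mu$ is $h$-separated on $(-\infty,s_0]$. Applying Lemma 6 to the grid points of $I_k$ below $s_0$ gives $|I_k|\lesssim D+|s_0|$. The rest of the argument is unchanged. For the rate, use $e_1(\alpha)\le\rho\alpha^{p/2}+\delta/(2\sqrt\alpha)$ at a grid point adjacent to $(\delta/\rho)^{2/(p+1)}$. ∎

## 4 Lower estimate for the local minimum points

We first construct a separated measure whose convolution with $K$ varies very little on the grid. We then tilt the measure so that no useful local minimizer remains.

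For a midpoint $c\in\eta/2+\eta\mathbb Z$ put
$$\Delta_c(s)=K(c+\eta/2-s)-K(c-\eta/2-s).$$
The increment of $K*\mu$ over the grid step with midpoint $c$ is $\int\Delta_c\,d\mu$. The function $\Delta_c(s)$ has the sign of $s-c$, and
$$|\Delta_c(s)|\lesssim\eta e^{-2|s-c|}\ \text{ for all }s,\qquad|\Delta_c(s)|\gtrsim\eta e^{-2|s-c|}\ \text{ for }|s-c|\ge1.\tag{15}$$

**Lemma 7.** *Let $\theta\le q$ and $\omega\ge3$. There are an $h$-separated positive measure $\mu_0$ and a continuous function $r\ge0$ such that:*

1. *$\mu_0(J)\asymp1$ for all intervals $J$ of length 3;*
2. *$\big|\int\Delta_c\,d\mu_0\big|\lesssim\eta\int_c^{c+1}r$ for all $c\in\eta/2+\eta\mathbb Z$;*
3. *$\int_Jr\lesssim1+|J|/D$ for all bounded intervals $J$.*

*Proof.* Write $\Psi_0=K*\mu_0$. We distinguish three cases.

**Case a): $d=0$.** Put the mass $2\eta$ at each point of $\eta/2+2\eta\mathbb Z$. Since $K$ is even, $\Psi_0$ takes the same value $c_\eta=2\eta\sum_{j\ge0}K((j+\frac12)\eta)$ at all grid points. Take $r=0$.

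**Case b): $d\ge1/100$.** Here $D\asymp R(\omega)$. Put the mass $h\le2\pi/3$ at each point of $h\mathbb Z$. Then $\Psi_0(t)=\sum_k\hat K(k\omega)e^{ik\omega t}$, so (5) gives
$$|\Psi_0-1/6|+|\Psi_0'|\lesssim1/R(\omega).\tag{16}$$
Take $r=1/R(\omega)$.

**Case c): $0<d<1/100$.** We keep the atoms near midpoints of grid steps, and let them slip by one step in each period of length $T=d^{-1/2}>10$. Define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(s)=d+\frac{\pi-\sqrt d}{16}\sum_{x\in X}\cosh^{-2}\frac{s-x}8,\qquad X=T/2+T\mathbb Z .$$
The integral of $\varphi'$ over a period is $\pi$, so $\varphi(kT)=k\pi$ for $k\in\mathbb Z$.

On the real line, $d\le\varphi'\le d+\pi(1/T+1/16)<0.6$ and $|\varphi''|\le\varphi'/4$. The function $\varphi$ is analytic in the strip $|\operatorname{Im}s|\le4$. Since $|\cosh(x+iy)|\ge\cosh x\,|\cos y|$, we have there
$$|\varphi'(s)|\le1.3\,\varphi'(\operatorname{Re}s)\le1,\qquad|\operatorname{Im}\varphi(s)|\le4 .$$

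Let $\Xi(s)=\nu s-\varphi(s)-\pi/2$. Put the mass $2\pi/\Xi'(s)$ at each real $s$ with $\Xi(s)\in2\pi\mathbb Z$. As $\nu-1\le\Xi'\le\omega$, the gaps lie in $[h,2]$ and are comparable with the masses. This gives the separation and property 1. Take
$$r=(\sqrt d+\varphi')/R(\nu).$$
Property 3 holds because $\int_Jr\lesssim(1+|J|\sqrt d)/R(\nu)$ and $D\asymp R(\nu)/\sqrt d$.

To prove property 2, let $t\in\eta\mathbb Z$ and let $kT$ be a nearest point of $T\mathbb Z$. For real $s$, the sum in the definition of $\varphi'(s)$ is comparable with $e^{-\operatorname{dist}(s,X)/4}$. Integration from $kT$ to $t$ therefore gives $|\varphi(t)-k\pi|\lesssim\sqrt d+\varphi'(t)$. With the bounds on $\varphi'$ and $\varphi''$, this yields, in the whole strip,
$$|\varphi(s)-k\pi|\lesssim R(\nu)\,r(t)\,e^{|\operatorname{Re}s-t|/4}.\tag{17}$$

Poisson summation in the variable $\Xi$ gives $\Psi_0(t)=\sum_{m\in\mathbb Z}\int K(t-s)e^{im\Xi(s)}ds$. If $\varphi$ is replaced by the constant $k\pi$, the measure becomes that of case a), shifted by $k\eta$. Therefore
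$$\Psi_0(t)-c_\eta=2\operatorname{Re}\sum_{m\ge1}\int K(t-s)\big(e^{-im\varphi(s)}-e^{-imk\pi}\big)e^{im(\nu s-\pi/2)}ds .$$
In the strip, the bracket has modulus at most $me^{4m}|\varphi(s)-k\pi|$.

Move the contour to $\operatorname{Im}s=4$, where $|K(t-s)|\lesssim e^{-2|\operatorname{Re}s-t|}$. The only singularity crossed is a pole of order four at $t+i\pi$. We estimate its residue on the circle of radius $1/(m\nu)$, where $|K(t-s)|\lesssim(m\nu)^4$ and $|e^{im\nu s}|\lesssim e^{-\pi m\nu}$. Using (17) and $\pi\nu>14$, we obtain
$$|\Psi_0(t)-c_\eta|\lesssim R(\nu)r(t)\sum_{m\ge1}me^{4m}\big((m\nu)^3e^{-\pi m\nu}+e^{-4m\nu}\big)\lesssim R(\nu)r(t)\,\nu^3e^{-\pi\nu}\lesssim\eta\,r(t).$$
Since $|r'|\le r/4$, property 2 follows. ∎

**Theorem 2.** *Let $1/2\le q<1$ and $0<\theta<1$. There is a compact operator $A\in\mathcal A_\theta$ such that for every $M$, some $u_*\ne0$ and $f$ satisfy*
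$$\min_{\alpha\in L_{\min}}\|u_\alpha-u_*\|\gtrsim\sqrt{\min\{1+L,D\}}\;\min_{\alpha\in\Omega}e_2(\alpha).$$
*If $d\ge1/100$, one can take the diagonal operator with singular values $\theta^i$, $i\ge0$.*

*Proof.* Since $\mathcal A_q\subset\mathcal A_\theta$ for $\theta\ge q$, we may assume $\theta\le q$. For any operator, exact data $f=f_*\ne0$ make the ratio of the two minima at least 1. This settles the cases $L<6$, $D<3$ and $\omega<3$; in the last case $D\lesssim1$.

In the remaining cases take $\mu_0$ and $r$ from Lemma 7. Define $A$ by $Av_s=e^{s/2}v_s$ on an orthonormal basis $(v_s)$, indexed by $s=0$ and by the atoms $s\le-h$ of $\mu_0$. This operator belongs to $\mathcal A_\theta$ and does not depend on $M$. Put
$$b=-L/2,\qquad\ell=\min\{L/2,D\},\qquad I=[b-\ell,b],$$
$$W(s)=\exp\Big(B\int_{-\infty}^sr\,\mathbf 1_{[b-\ell,\,b+1]}\Big),$$
where $B>0$ is to be chosen.

For a midpoint $c\in I$ we have
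$$\int\Delta_cW\,d\mu_0=W(c)\int\Delta_c\,d\mu_0+\int\big(W(s)-W(c)\big)\Delta_c(s)\,d\mu_0(s).$$
The last integrand is nonnegative, because $W$ is nondecreasing. By (15) and property 1, its integral over $[c+1,c+4]$ is $\gtrsim B\,W(c)\,\eta\int_c^{c+1}r$. By property 2, a large absolute constant $B$ therefore ensures
$$\int\Delta_cW\,d\mu_0\ge0\quad\text{for all midpoints }c\in I.\tag{18}$$
By property 3, $1\le W\lesssim1$.

Let $a=B'e^{-2b}$ with a further constant $B'\ge1$, and let $m_s=W(s)\mu_0(\{s\})$. Take
$$u_*=\sqrt a\,v_0,\qquad f=Au_*+\sum_{s\in I}\sqrt{m_s}\,Av_s ,$$
the sum being over the atoms of $\mu_0$ in $I$. Then $\mu=a\delta_0+W\mu_0|_I$.

For every midpoint $c\le-1$,
$$\int_I\Delta_cW\,d\mu_0\ge-O\big(\eta e^{2(c-b)}\big).$$
Indeed, for $c<b-\ell$ the integrand is nonnegative. For $c>b$ the integral is $O(\eta)$. For $c\in I$ we start from (18): removing the mass to the left of $I$ increases the integral, and the mass to the right of $I$ contributes $O(\eta e^{2(c-b)})$.

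On the other hand, $a\Delta_c(0)\gtrsim B'\eta e^{2(c-b)}$ by (15). For a large absolute constant $B'$, the function $\Psi$ thus increases strictly over every step with midpoint $c\le-1$. Hence
$$L_{\min}\subset\{\alpha_M\}\cup(1/e,1].\tag{19}$$

All these parameters give a large error. For $s\in I$ we have $e^s\ge\alpha_M$, and so
$$\|u_{\alpha_M}-u_*\|^2\ge\tfrac14\sum_{s\in I}m_s\gtrsim\ell .$$
For $\alpha>1/e$, the component along $v_0$ gives $\|u_\alpha-u_*\|^2\gtrsim a\ge\ell$.

Finally, $\|u^+_\alpha-u_*\|\le\sqrt a\,\alpha$ and $\|f-f_*\|^2=\sum_{s\in I}m_se^s\lesssim e^b$. So $e_2\lesssim1$ at a grid point adjacent to $e^b$. ∎

Since $e_1\le e_2$, Theorems 1 and 2 prove (2). They also show that (2) remains true if $e_1$ is replaced by $e_2$ in (1).

**Remark 1.** Theorem 2 applies to every rule that selects its parameter from $L_{\min}$, such as the algorithms of [10] and the triangle area rule of [11].

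## 5 Restricted set of the local minimizers

In [10, Section 4] the set $L_{\min}$ is reduced to a subset $L^*_{\min}$ in two phases. The first phase removes nothing if $\alpha_M$ is the global minimizer of $\psi_Q$. The second phase depends on a constant $c_0>1$. It removes a minimizer $\alpha$, followed by the local maximizer $\alpha'<\alpha$, if
$$\psi_Q(\alpha')\le c_0\,\psi_Q(\alpha)\qquad\text{and}\qquad\psi_Q(\alpha)\le c_0\min_{\beta\in L_{\min},\,\beta\ge\alpha}\psi_Q(\beta).\tag{20}$$
The next theorem shows that Theorem 1 needs such shallow minimizers.

**Theorem 3.** *For every $c_0>1$ there is $\theta_0<1$ with the following property. Let $\theta_0\le\theta<1$ and $1/2\le q<1$, and let $A$ be diagonal with singular values $\theta^i$, $i\ge0$. If $L$ exceeds an absolute constant, then some $u_*\ne0$ and $f$ satisfy*
$$\min_{\alpha\in L^*_{\min}}\|u_\alpha-u_*\|\gtrsim\sqrt L\,\min_{\alpha\in\Omega}e_2(\alpha).$$

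*Proof.* Choose $\theta_0$ so close to 1 that $\omega\ge3$ and $\epsilon=1/R(\omega)$ is small in terms of $c_0$. Let $\mu_0$ have the mass $h$ at each point of $h\mathbb Z$. Define $u_*$ and $f$ as in the proof of Theorem 2, but with $W=1$ and $I=[-L,b]$, $b=-L/2$. Then $\Psi=\Psi_0-\Psi_-+\Psi_+$, where
$$\Psi_-=K*\mu_0|_{(-\infty,-L)},\qquad\Psi_+=aK-K*\mu_0|_{(b,\infty)} .$$
On $[-L,0]$ we have $\Psi_-(t)\asymp e^{-2(t+L)}$ and $|\Psi_+(t)|\lesssim e^{2(t-b)}$.

Consider a step with midpoint $c\in[-L,-1]$. For a large absolute constant $B'$, (15) shows that the increment of $\Psi_+-\Psi_-$ over this step is
$$\gtrsim\eta\big(e^{-2(c+L)}+e^{2(c-b)}\big).$$
The increment of $\Psi_0$ is $O(\eta\epsilon)$ by (16), whose proof does not involve $q$. So if $\Psi$ fails to increase strictly over the step, both exponentials are $O(\epsilon)$. In that case $\Psi=1/6+O(\epsilon)$ at both ends of the step.

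In particular, $\psi_Q^2=1/6+O(\epsilon)$ at each local minimizer in $(\alpha_M,1/e]$. On $(1/e,1]$ we have $\psi_Q^2\ge aK(1)>1$ for large $L$. Moreover,
$$\psi_Q(\alpha_M)^2=1/6-\Psi_-(-L)+O(\epsilon+e^{-L}),\qquad\Psi_-(-L)\gtrsim1 .$$
Thus $\alpha_M$ is the global minimizer, and the first phase removes nothing.

Each minimizer in $(\alpha_M,1/e]$ is then followed by a local maximizer. That maximizer is also an end of a step over which $\Psi$ fails to increase strictly, so $\psi_Q^2=1/6+O(\epsilon)$ there too. For small $\epsilon$ both conditions in (20) hold, and the minimizer is removed.

Hence (19) holds for $L^*_{\min}$. The estimates following (19), with $\ell=L/2$, complete the proof. ∎

In conclusion, for singular values with ratios at most $\theta$, the grid ratio $q\ge1/2$ should be taken larger than $\theta$. The best local minimizer is then pseudooptimal with a constant independent of $\alpha_M$, and (2) gives the best order of this constant. When $\theta$ is close to 1, the guarantee also requires keeping the shallow local minimizers.
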